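# Zero Duality Gap and Attainment: A Proof without Biconjugation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst and Volle showed that a possibly non-convex optimization problem, with parameters in a locally convex space and dual value different from $-\infty$, has the min-sup property exactly when its projected epigraph is convex closed regarding the vertical axis. We prove this theorem, in the same generality, by one separation of a point from a closed convex set followed by one inequality. No conjugate function is used, and vertical hyperplanes need no special treatment. We also show that their application to the penalty method requires a compatibility condition between the metric and the topology, and give a short proof under that condition.

*Keywords:* Min-sup property, convex closedness regarding a set, strict separation, penalty method

*2020 Mathematics Subject Classification:* 49N15, 90C26, 90C46

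## 1. Introduction and notation.

Let $X$ be a nonempty set, $U$ a real separated locally convex space with topological dual $U^*$, and $F : X\times U\to\overline{\mathbb R}$ an arbitrary function. We consider the problem

$$(P)\qquad \text{minimize } F(x,0_U) \text{ over } x\in X,$$

and its Lagrangian dual

$$(D)\qquad \text{maximize } q(u^*):=\inf_{x\in X,\ u\in U}\big(F(x,u)-\langle u^*,u\rangle\big) \text{ over } u^*\in U^*.$$

Write $d:=\sup(D)$. The *min-sup property* is the statement

$$(MS)\qquad \exists\,\bar x\in X:\quad -\infty<d=F(\bar x,0_U)\le+\infty .$$

It can be read off the projection of the epigraph of $F$,

$$\mathcal A_F:=\{(u,t)\in U\times\mathbb R:\ F(x,u)\le t \text{ for some } x\in X\},$$

by means of the following notion from [3], in which $\overline{\mathrm{co}}$ denotes the closed convex hull.

**Definition 1.1.** A subset $A$ of a topological vector space is *convex closed regarding* a subset $B$ if $B\cap\overline{\mathrm{co}}\,A=B\cap A$.

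### 1.1. Known results.

The main theorem of Ernst and Volle [3, Theorem 2.3] says that, when $d>-\infty$, property $(MS)$ is equivalent to the convex closedness of $\mathcal A_F$ regarding $\{0_U\}\times\mathbb R$. Their proof introduces the value function $m:=\inf_{x\in X}F(x,\cdot)$ and combines three identities:

$$d=m^{**}(0_U),\qquad m^{**}=\overline{\mathrm{co}}\,m,\qquad \operatorname{epi}(\overline{\mathrm{co}}\,m)=\overline{\mathrm{co}}\,\mathcal A_F .$$

The deduction is brief, but the work lies in the second identity, which is the Fenchel–Moreau theorem.

The usual proofs of that theorem separate a point from an epigraph and divide by the vertical coefficient of the separating functional. They must therefore show that this coefficient is non-negative, and allow for its being zero. This is commonly done by tilting a vertical hyperplane with the help of a fixed affine minorant. Non-vertical hyperplanes are likewise the basis of the min common/max crossing framework of Bertsekas [1], which formulates duality directly for subsets of $\mathbb R^n\times\mathbb R$. Simons [6, Theorem 6.1] takes another route, through his Hahn–Banach–Lagrange theorem.

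The argument closest to ours is the proof of the Fenchel–Moreau theorem in Brezis [2, Theorem 1.11]. For a non-negative function $f$, it separates $(x_0,f^{**}(x_0))$ from the epigraph, checks that the vertical coefficient $k$ is non-negative, divides by $k+\varepsilon$, and lets $\varepsilon$ tend to zero. A second step reduces the general case to the non-negative one.

### 1.2. Contribution and plan of the note.

Section 2 proves the theorem of Ernst and Volle directly. As in [1], we work with a set rather than a function. As in [2], we argue by contradiction and separate the point whose height is the dual value. The geometric fact obtained, namely that $(0_U,d)\in\overline{\mathrm{co}}\,\mathcal A_F$ when $d$ is finite, is classical.

The simplification is in what follows the separation. We do not divide by the vertical coefficient $a$. We scale so that $a<1$, and supply the missing weight $1-a$ from an *arbitrary* dual vector. The supremum over that vector is already the contradiction. This removes the determination of the sign of $a$, the vertical case, the passage to the limit and the reduction step, as well as the value function, its hulls and its conjugates.

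Section 3, which is independent of Section 2, corrects and shortens the application to the penalty method given in [3].

### 1.3. Requirements.

We use the convention $\inf\emptyset=+\infty$. Every extended real number is the infimum of the real numbers that majorize it, so

$$q(u^*)=\inf_{(u,t)\in\mathcal A_F}\big(t-\langle u^*,u\rangle\big)\qquad\forall u^*\in U^*. \tag{1}$$

Taking $u=0_U$ in the definition of $q$ gives weak duality:

$$d\le F(x,0_U)\qquad\forall x\in X. \tag{2}$$

The only result quoted in Section 2 is the strict separation theorem [5, Theorem 3.4(b)]: *if $C$ is a closed convex subset of a real locally convex space and $z\notin C$, then there are a continuous linear functional $\ell$ and a real number $\beta$ such that $\ell(z)<\beta\le\ell(y)$ for all $y\in C$.* (If $C$ is empty, take $\ell=0$ and $\beta=1$.)

## 2. A direct proof of the characterization of the min-sup property.

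**Theorem 2.1 (Ernst and Volle).** *Let $X$ be a nonempty set, $U$ a real separated locally convex space, and $F:X\times U\to\overline{\mathbb R}$ a function with $d>-\infty$. Then $(MS)$ holds if and only if $\mathcal A_F$ is convex closed regarding $\{0_U\}\times\mathbb R$.*

**Proof of Theorem 2.1.** Suppose that $F(\bar x,0_U)=d$, and let $(0_U,r)\in\overline{\mathrm{co}}\,\mathcal A_F$. For each $u^*\in U^*$, the closed convex set $\{(u,t): t-\langle u^*,u\rangle\ge q(u^*)\}$ contains $\mathcal A_F$ by (1), so $r\ge q(u^*)$. Hence $r\ge d=F(\bar x,0_U)$, and $(0_U,r)\in\mathcal A_F$.

Conversely, suppose that $\mathcal A_F$ is convex closed regarding $\{0_U\}\times\mathbb R$. By (2), we need only find $\bar x$ with $F(\bar x,0_U)\le d$. Any point will do if $d=+\infty$. If $d$ is finite, it suffices by hypothesis to show that $(0_U,d)\in\overline{\mathrm{co}}\,\mathcal A_F$.

If this fails, strict separation gives $v^*\in U^*$ and $a,\beta\in\mathbb R$ such that

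$$a\,d<\beta\le a\,t-\langle v^*,u\rangle\qquad\forall (u,t)\in\mathcal A_F. \tag{3}$$

Multiplying $(v^*,a,\beta)$ by a small positive number, we may assume that $a<1$. Let $u^*\in U^*$. Add $1-a$ times the inequality $q(u^*)\le t-\langle u^*,u\rangle$ to the second inequality in (3), and take the infimum over $\mathcal A_F$. By (1),

$$(1-a)\,q(u^*)+\beta\ \le\ q\big((1-a)u^*+v^*\big)\ \le\ d .$$

The supremum over $u^*$ gives $(1-a)d+\beta\le d$, that is, $\beta\le a\,d$. This contradicts (3). $\square$

**Remark 2.2.** The one tool used cannot be avoided, because it is a special case of the theorem. Let $C\subset U$ be nonempty, closed and convex, with $0_U\notin C$. Set $F(x,u)=0$ for $u\in C$ and $F(x,u)=+\infty$ otherwise. Then $\mathcal A_F=C\times[0,+\infty[$ is closed and convex, and $q(0)=0$. Theorem 2.1 yields $d=+\infty$. Thus $\inf_{u\in C}\langle -u^*,u\rangle>0$ for some $u^*$, which strictly separates $0_U$ from $C$.

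The version for a family of problems [3, Theorem 2.9] follows by translation, as in [3].

**Corollary 2.3.** *Under the hypotheses of Theorem 2.1, let $V\subset U$ be nonempty. The following statements are equivalent:*

*(i) for every $v\in V$,*

$$-\infty<\sup_{u^*\in U^*}\big(q(u^*)+\langle u^*,v\rangle\big)=\min_{x\in X}F(x,v);$$

*(ii) $\mathcal A_F$ is convex closed regarding $V\times\mathbb R$.*

**Proof of Corollary 2.3.** For $v\in V$, put $G(x,u):=F(x,u+v)$. Then $\mathcal A_G=\mathcal A_F-(v,0)$. The dual objective of $G$ is $q+\langle\cdot,v\rangle$, which is not identically $-\infty$. Apply Theorem 2.1 to each such $G$. $\square$

(The term $\langle u^*,v\rangle$ is printed with a minus sign in [3]. The substitution above gives a plus sign.)

**Remark 2.4.** Let $f:U\to\overline{\mathbb R}$ be convex and lower semi-continuous, with a continuous affine minorant. For $F(x,u)=f(u)$ and $V=U$, Corollary 2.3 reads $f^{**}=f$. The Fenchel–Moreau theorem is thus a consequence of the proof above.

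## 3. The duality gap in the penalty method.

Throughout this section, $(X,\rho)$ is a metric space and $\tau$ is a topology coarser than the metric one. The set $A\subset X$ is nonempty, bounded, $\tau$-closed and $\tau$-compact. The function $\phi:X\to\mathbb R\cup\{+\infty\}$ is $\tau$-lower semi-continuous and finite at some point of $A$, so $\mu:=\min_A\phi$ exists and is real. Put

$$\theta(p):=\inf_{x\in X}\big(\phi(x)+p\,\rho(x,A)\big),\qquad p\ge0 .$$

The function $\theta$ is non-decreasing and bounded above by $\mu$.

Take $U=\mathbb R$, and let $F(x,r)$ equal $\phi(x)$ if $\rho(x,A)\le r$ and $+\infty$ otherwise. Then $\min(P)=\mu$, while $q(-p)=\theta(p)$ for $p\ge0$ and $q(s)=-\infty$ for $s>0$. So $(MS)$ is the first of the following statements:

- *i)* $\lim_{p\to+\infty}\theta(p)=\mu$;
- *ii)* $\theta(p_0)>-\infty$ for some $p_0\ge0$;
- *iii)* for every $x_0\in X$, there is $b\ge0$ such that $\phi+b\,\rho(\cdot,x_0)$ is bounded below.

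Theorem 3.1 of [3] asserts that these statements are equivalent. This is false without a further hypothesis.

**Example 3.1.** Let $A=\{0,1,2,\dots\}$, $B=\{n+1/n: n=2,3,\dots\}$ and $X=A\cup B$, with $\rho(x,y)=\min\{1,|x-y|\}$. The metric topology is discrete. Call a set $\tau$-open if it omits $0$ or contains all but finitely many points of $A$. Then $\tau$ is a Hausdorff topology, for which $A$ is compact, open and closed.

The function $\phi$ equal to $0$ on $A$ and to $-1$ on $B$ is $\tau$-continuous and bounded, so *ii)* and *iii)* hold. But $\rho(n+1/n,A)=1/n$, so $\theta\equiv-1$, whereas $\mu=0$.

The step that fails in [3] comes after its relation (17): two sequences whose mutual distance tends to zero need not have the same $\tau$-cluster points. The missing hypothesis is exactly the following one:

$$(C)\qquad \text{every $\tau$-open set containing $A$ contains $\{x:\rho(x,A)<r\}$ for some $r>0$.}$$

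**Theorem 3.2.** *In the setting of this section, if $(C)$ holds, then i), ii) and iii) are equivalent. If $(C)$ fails, then some bounded $\tau$-lower semi-continuous function $\phi$ satisfies ii) and iii), but not i).*

The proof treats points near $A$ and far from $A$ separately. This is the classical device for approximating a lower semi-continuous function from below by Lipschitz functions. See [4] for a recent use of such approximations in duality.

**Proof of Theorem 3.2.** Statements *ii)* and *iii)* are equivalent because

$$|\rho(x,A)-\rho(x,x_0)|\le\sup_{y\in A}\rho(x_0,y)<+\infty\qquad\forall x\in X,$$

and *i)* implies *ii)* because $\mu$ is real.

Assume $(C)$ and *ii)*, and fix a real number $c<\mu$. The $\tau$-open set $\{\phi>c\}$ contains $A$, so it contains $\{\rho(\cdot,A)<r\}$ for some $r>0$. Considering the points inside and outside the latter set, we get

$$\theta(p)\ge\min\{c,\ \theta(p_0)+(p-p_0)\,r\}\qquad\forall p\ge p_0 .$$

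Thus $\lim_{p\to+\infty}\theta(p)\ge c$ for every $c<\mu$, which proves *i)*.

Finally, suppose that $(C)$ fails for a $\tau$-open set $O\supset A$. Let $\phi$ equal $0$ on $O$ and $-1$ elsewhere. This function is bounded and $\tau$-lower semi-continuous. There are points outside $O$ arbitrarily close to $A$, so $\theta\equiv-1<0=\mu$. $\square$

**Remark 3.3.** Condition $(C)$ holds when $X$ is a normed space and $\tau$ is its weak or its norm topology. Indeed, a $\tau$-open set containing the $\tau$-compact set $A$ contains $A+W$ for some $\tau$-neighborhood $W$ of the origin [5, Theorem 1.10], and $W$ contains a ball centered at the origin.

In particular, [3, Corollary 3.4] remains valid: $(MS)$ holds if $A$ is weakly compact and $\phi$ is convex, lower semi-continuous and finite at some point of $A$. For such a set $A$ is bounded, and such a function $\phi$ is weakly lower semi-continuous and has a continuous affine minorant, which gives *iii)*.

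## 4. Conclusions

The characterization of the min-sup property by Ernst and Volle follows, under its original hypothesis $\sup(D)>-\infty$, from strict separation and the inequality

$$(1-a)\,q(u^*)+\beta\le q\big((1-a)u^*+v^*\big),$$

which holds for any separating functional with vertical coefficient $a<1$, whatever the sign of $a$. Their criterion for the penalty method holds for all admissible objective functions precisely under condition $(C)$, and it then follows from a single estimate.
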